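# Expected Sliced Transport: Completion, Sharp Distortion and Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected sliced transport (EST) couples two probability measures by sorting them along a random direction and averaging the resulting plans. Its cost $\mathcal D_p$ is known to be a metric on discrete measures and to fail to be one in general. We determine how far the metric property extends and how much the plan loses against optimal transport.

First, $\mathcal D_p$ is a complete metric on the measures whose typical one-dimensional projections are almost surely injective. This class is maximal, is the completion of the finite discrete measures, carries the Wasserstein topology, and is a dense $G_\delta$ in Wasserstein space. Second, for uniform $N$-point clouds we prove $\mathcal D_1\le(1+\frac2\pi(N-1))W_1$, with the best possible constant for every $N$ and every dimension $d\ge2$. A bound of the same order holds when one measure has $N$ atoms and the other is arbitrary. Third, on sets of covering exponent $s<1$ we find the optimal Hölder exponent between $\mathcal D_p$ and $W_p$ and the minimax estimation rate, which changes regime at $s=1/2$.

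## 1 Introduction

Optimal transport (OT) attaches two objects to a pair of probability measures: the Wasserstein distance $W_p$, and a plan saying where the mass goes (Villani, 2009). Both are expensive at scale. Entropic regularization (Cuturi, 2013) gives a cheaper plan but loses the metric property. Sliced distances (Rabin et al., 2011) keep the metric property but give no plan.

One can keep both by sorting along a direction and reading the coupling in the original space. For uniform point clouds, Rowland et al. (2019) averaged its cost over directions and obtained a metric, while Mahey et al. (2023) minimized over directions (min-SWGG). Liu et al. (2025) introduced the EST plan for arbitrary weights. Their main theorem states that its cost $\mathcal D_p$ is a metric on finite discrete measures. They also showed that it metrizes weak convergence of discrete measures on a compact set. The closest subsequent work is by Tanguy, Chapel and Delon (2025). They defined EST for general measures, proved the metric property for countably discrete ones, and showed that the uniform measure on a disc has positive distance to itself.

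These results give no upper bound for $\mathcal D_p$ in terms of $W_p$. Recent sharp comparison theorems (Carlier et al., 2025; Niles-Weed and Shkrob, 2026; Zighem, 2026) concern sliced distances, which lie below $W_p$, rather than the cost of a lifted plan. The exactness results of Díaz Martín et al. (2026) rely in general on nonlinear slices. For linear slices, the standard bound on the distortion of a random projection gives a guarantee that is roughly quadratic in the number of points (see Beretta et al., 2025, Appendix A).

We therefore ask two questions. **What is the full metric space defined by EST?** And **by how much can the EST plan exceed the optimal cost?**

Our contributions are:

1. Showing that $\mathcal D_p$ is complete on its maximal domain and induces the $W_p$-topology there, with no discreteness or compactness assumption (Theorem 2.4).
2. Computing the exact worst-case ratio $\mathcal D_1/W_1$ for point clouds, and its order for arbitrary weights and targets (Theorem 2.6).
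3. Establishing optimal Hölder bounds and minimax rates on sets of dimension below one (Theorem 2.8).

## 2 Expected Sliced Transport Beyond Discrete Measures

### 2.1 Preliminaries

Throughout, $d\ge2$ and $1\le p<\infty$. We write $\mathcal P_p$ for the probability measures on $\mathbb R^d$ with finite $p$-th moment, $\Gamma(\mu,\nu)$ for the set of couplings, and $\theta_\#\mu$ for the image of $\mu$ under $x\mapsto\theta\cdot x$. Let
$$q_\mu(\theta,t)=\inf\{c:\theta_\#\mu((-\infty,c])\ge t\},\qquad 0<t<1 .$$
The law of $(q_\mu(\theta,t),q_\nu(\theta,t))$ for uniform $t$ is the monotone plan between the slices. It is optimal for every $p\ge1$.

A probability measure $\sigma$ on $\mathbb S^{d-1}$ is *admissible* if $\sigma\{\theta:\theta\cdot v=0\}=0$ for every $v\ne0$. The uniform measure $\mathcal U$ is admissible, and we always assume that $\sigma$ is. The assumption is necessary: if it fails for $v$, then $\frac12(\delta_0+\delta_v)$ has positive EST distance to itself.

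### 2.2 On lifting transport plans for general measures

Disintegrate $\sigma\otimes\mu$ along $(\theta,x)\mapsto(\theta,\theta\cdot x)$. This gives a Borel kernel $\mu^{\theta,c}$ which, for $\sigma$-a.e. $\theta$, is the conditional law of $\mu$ given $\theta\cdot x=c$. Put $\kappa_\mu(\theta,t)=\mu^{\theta,q_\mu(\theta,t)}$. For $\sigma$-a.e. $\theta$,
$$\int_0^1\kappa_\mu(\theta,t)\,dt=\mu,\qquad \kappa_\mu(\theta,t)\{x:\theta\cdot x=q_\mu(\theta,t)\}=1\ \text{ for a.e. }t.\tag{1}$$

**Definition 2.1** (Liu et al., 2025, for discrete measures; Tanguy et al., 2025, in general). The lifted plan and the EST plan of $\mu,\nu\in\mathcal P_p$ are
$$\gamma_\theta^{\mu,\nu}=\int_0^1\kappa_\mu(\theta,t)\otimes\kappa_\nu(\theta,t)\,dt,\qquad \bar\gamma^{\mu,\nu}=\int\gamma_\theta^{\mu,\nu}\,d\sigma(\theta).$$
Their costs are
$$\mathcal D_p(\mu,\nu;\theta)^p=\int\|x-y\|^p\,d\gamma_\theta^{\mu,\nu},\qquad \mathcal D_p(\mu,\nu)^p=\int\|x-y\|^p\,d\bar\gamma^{\mu,\nu}.$$

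**Definition 2.2.** A measure $\mu$ is *sortable* if, for $\sigma$-a.e. $\theta$, the map $x\mapsto\theta\cdot x$ is injective on some Borel set of full $\mu$-measure. The set of sortable measures in $\mathcal P_p$ is denoted by $\mathcal S_p$.

Discrete measures are sortable, by admissibility. The next lemma is elementary, and for $p=2$ its first part is essentially in Tanguy et al. (2025). Appendix A contains a proof.

**Lemma 2.3.** *On $\mathcal P_p$, the function $\mathcal D_p$ is finite and symmetric, dominates $W_p$, and satisfies the triangle inequality. Moreover, $\mathcal D_p(\mu,\mu)=0$ if and only if $\kappa_\mu$ is almost everywhere a Dirac mass, if and only if $\mu\in\mathcal S_p$.*

For $\mu\in\mathcal S_p$ we write $\kappa_\mu=\delta_{Q_\mu}$. Then
$$\mathcal D_p(\mu,\nu)=\|Q_\mu-Q_\nu\|_{L^p(\sigma\otimes dt)},\qquad \mu,\nu\in\mathcal S_p,\tag{2}$$
which is the continuous form of the representation used by Rowland et al. (2019).

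Call $\theta$ *generic* if $x\mapsto\theta\cdot x$ is injective on the finite set under discussion. If $\mu=\sum_jw_j\delta_{x_j}$ is finite and $\theta$ is generic, then $Q_\mu(\theta,\cdot)$ is a step function. It consists of blocks with value $x_j$ and length $w_j$, arranged by increasing $\theta\cdot x_j$.

### 2.3 The EST metric space

**Theorem 2.4.** *Let $\sigma$ be admissible.*

*(i) $(\mathcal S_p,\mathcal D_p)$ is a complete metric space in which the finite discrete measures are dense. Every subset of $\mathcal P_p$ on which $\mathcal D_p$ is a metric is contained in $\mathcal S_p$.*

*(ii) For $\mu\in\mathcal S_p$ and arbitrary $\nu_k\in\mathcal P_p$, we have $\mathcal D_p(\mu,\nu_k)\to0$ if and only if $W_p(\mu,\nu_k)\to0$.*

*(iii) $\mathcal S_p$ is a dense $G_\delta$ subset of $(\mathcal P_p,W_p)$.*

*(iv) The product $\kappa_\mu\otimes\kappa_\nu$ in Definition 2.1 can be replaced by another coupling so that the cost becomes a metric on all of $\mathcal P_p$. The plan is unchanged whenever $\mu$ or $\nu$ is sortable. However, no metric on $\mathcal P_p$ that agrees with $\mathcal D_p$ on finite discrete measures has property (ii) at any $\mu\notin\mathcal S_p$.*

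*Sketch of the proof.* The main point is completeness. By (2), a Cauchy sequence has a limit function $Q$ in $L^p$. The projection $\theta\cdot Q(\theta,t)$ is monotone in $t$, so it determines $t$ except on intervals where it is constant. Admissibility forces $Q$ itself to be constant on those intervals. The full proof is in Appendix A.

**Remark 2.5** (Which measures are sortable). For $\sigma=\mathcal U$, almost sure injectivity has been studied in geometric measure theory. It holds for measures concentrated on a set of zero $\mathcal H^1$-measure (Barański, Gutman and Śpiewak, 2020). Tasso (2025, Theorem 1.2 and Corollary 1.3) shows that it holds whenever $\theta_\#\mu$ is singular for a.e. $\theta$. He also proves the converse when $\mu\perp\mathcal H^1|_L$ for every line $L$. These results describe the space in Theorem 2.4 geometrically. Our proofs do not use them.

### 2.4 The cost of the EST plan

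**Theorem 2.6.** *In (i) and (ii), let $\sigma=\mathcal U$.*

*(i) Let $\mu,\nu$ be uniform measures on $N$ points each or, more generally, measures admitting a $W_1$-optimal plan with at most $N$ atoms. Then*
$$W_1(\mu,\nu)\le\mathcal D_1(\mu,\nu)\le\Big(1+\frac2\pi(N-1)\Big)W_1(\mu,\nu).$$
*For every $N\ge1$ and $d\ge2$ the constant is best possible, already for uniform measures.*

*(ii) If $\mu$ is supported on at most $N$ points and $\nu\in\mathcal P_1$ is arbitrary, then*
$$\mathcal D_1(\mu,\nu)\le\Big(3+\frac4\pi(N-1)\Big)W_1(\mu,\nu)\le 3N\,W_1(\mu,\nu).$$

*(iii) For every $N\ge2$ there are distinct uniform $N$-point measures such that $\mathcal D_1\ge\frac{4}{\pi^2}N\,W_1$ for all admissible $\sigma$ simultaneously.*

*Sketch of the proof.* Move one atom along a segment. Each time its projection passes that of another atom, two blocks of $Q$ are exchanged. The cost of an exchange is proportional to the distance between the two atoms, and its probability is inversely proportional to that distance, so the distances cancel. For (ii), we first round each projected point of $\nu$ to the nearest projected atom of $\mu$. The upper bounds are proved in Appendix B and the lower bounds in Section 3.

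**Remark 2.7** (Other exponents and slicing measures). If both measures are supported in a set of diameter $R$, then
$$\mathcal D_p^p\le R^{p-1}\mathcal D_1.\tag{3}$$
Part (ii) thus gives $\mathcal D_p\le(3NR^{p-1}W_p)^{1/p}$. Section 3.1 shows that the exponent $1/p$ is optimal even for $N=2$.

The upper bounds also hold for the tempered measures $d\sigma_\tau\propto e^{-\tau\mathcal D_p(\mu,\nu;\theta)^p}d\mathcal U$, $\tau\ge0$, of Liu et al. (2025), since the $\tau$-derivative of the mean cost is minus a variance. By (iii), no admissible choice of $\sigma$ avoids linear growth in $N$, even if it depends on the data.

### 2.5 Measures on sets of dimension below one

Let $0<s<1$ and $A\ge1$. A compact set $K\subset\mathbb R^d$ is *$(A,s)$-thin* if it has diameter at most $1$ and, for each $r\in(0,1]$, is covered by at most $Ar^{-s}$ closed balls of radius $r$ centered in $K$. Let $\hat\mu_N$ be the empirical measure of $N$ independent samples from $\mu$, and put
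$$\rho_s(N)=\begin{cases}N^{-1/2},&0<s<\frac12,\\ N^{-1/2}\log(N+1),&s=\frac12,\\ N^{-(1-s)/(2s)},&\frac12<s<1.\end{cases}$$

**Theorem 2.8.** *Let $\sigma=\mathcal U$ and let $K$ be $(A,s)$-thin. For all $\mu,\nu\in\mathcal P(K)$ and $N\ge1$,*
$$\mathcal D_p(\mu,\nu)^p\le9A\,W_1(\mu,\nu)^{1-s}\le 9A\,W_p(\mu,\nu)^{1-s},\tag{4}$$
$$\mathbb E\,\mathcal D_p(\mu,\hat\mu_N)^p\le C_sA^2\rho_s(N),\tag{5}$$
*where $C_s$ depends only on $s$.*

*Both bounds are optimal in order. For each $s$ and $d$ there is a $(6,s)$-thin set $K$ with the following properties, where $c=c(s,p)>0$.*

*(a) There are $\mu,\nu\in\mathcal P(K)$ with $W_p(\mu,\nu)>0$ arbitrarily small and $\mathcal D_p(\mu,\nu)^p\ge c\,W_p(\mu,\nu)^{1-s}$.*

*(b) For every $N$ and every $\mathcal P_p$-valued estimator $\hat\nu$ based on $N$ samples, some $\mu\in\mathcal P(K)$ satisfies $\mathbb E\,\mathcal D_p(\mu,\hat\nu)^p\ge c\,\rho_s(N)$.*

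*Sketch of the proof.* Inequality (4) follows from Theorem 2.6(ii) by quantization. The sampling error is governed by the expected length of the polygonal path visiting a net of $K$ in projected order. Scale $r$ contributes at most a multiple of $r^{1-2s}$ to this length, which explains the transition at $s=1/2$. Two parallel Cantor sets give the lower bounds. The full proof is in Appendix C.

## 3 Examples

All examples lie in $\mathbb R^2\times\{0\}\subset\mathbb R^d$. Except in Section 3.2, we take $\sigma=\mathcal U$.

### 3.1 Moving a single point

Let $x_2,\dots,x_N$ be unit vectors with distinct polar angles $\alpha_j\in(0,\pi)$, and set
$$\mu=\frac1N\Big(\delta_0+\sum_j\delta_{x_j}\Big),\qquad\nu=\frac1N\Big(\delta_{\varepsilon e_1}+\sum_j\delta_{x_j}\Big).$$
The obvious coupling and a comparison of means give $W_1=\varepsilon/N$ and $\varepsilon/N\le W_p\le\varepsilon$.

Let $\Theta_j$ be the event that $\theta\cdot x_j$ lies between $0$ and $\varepsilon\theta_1$. It occurs when the direction of the line $\theta^\perp\cap\mathbb R^2$ lies between those of $x_j$ and $x_j-\varepsilon e_1$. Hence $\mathcal U(\Theta_j)=\varepsilon\sin(\alpha_j)/\pi+o(\varepsilon)$, and for small $\varepsilon$ these events are disjoint up to null sets.

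On $\Theta_j$, sorting sends $0\mapsto x_j$ and $x_j\mapsto\varepsilon e_1$, and fixes the other points. Outside all the $\Theta_j$, it only moves $0$ to $\varepsilon e_1$. Therefore
$$N\,\mathcal D_p(\mu,\nu)^p=\varepsilon^p+\frac{2\varepsilon}{\pi}\sum_{j=2}^N\sin\alpha_j+o(\varepsilon).$$
For $p=1$, let $\varepsilon\to0$ and then let all $\alpha_j\to\pi/2$. The ratio $\mathcal D_1/W_1$ tends to $1+\frac2\pi(N-1)$, which proves sharpness in Theorem 2.6(i). For $p>1$ and $N\ge2$, we get $\mathcal D_p\asymp W_p^{1/p}$ as $\varepsilon\to0$.

### 3.2 Interlaced polygons

Let $N\ge2$, and let $\mu$ and $\nu$ be uniform on the even and odd vertices of a regular $2N$-gon inscribed in the unit circle. Then $W_1=2\sin\frac\pi{2N}$.

Take a generic $\theta$ and measure angles from its projection onto the plane. The vertices have angles $\beta+j\pi/N$, $-N\le j<N$, for some $\beta\in(0,\pi/N)$. Sorting by $\theta$ amounts to sorting by absolute angle. For $0\le k<N$, exactly two vertices have absolute angle in $(k\pi/N,(k+1)\pi/N)$, namely $j=k$ and $j=-k-1$. They have opposite parity, so sorting matches them with each other. Thus, for every generic $\theta$,
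$$\mathcal D_1(\mu,\nu;\theta)=\frac2N\sum_{k=0}^{N-1}\sin\frac{(2k+1)\pi}{2N}=\frac{2}{N\sin\frac{\pi}{2N}}\ge\frac{4N}{\pi^2}\,W_1(\mu,\nu).$$
This proves Theorem 2.6(iii).

### 3.3 Two parallel segments

Let $\mu$ be uniform on $[0,1]\times\{0,1\}$. If $|\theta_2|<|\theta_1|$, the projections of the two segments overlap in an interval, and over this interval the conditional law has two atoms. So $\mu$ is not sortable. By Lemma 2.3, $\mathcal D_p(\mu,\nu)\ge\frac12\mathcal D_p(\mu,\mu)>0$ for every $\nu$. The restriction $s<1$ in Theorem 2.8 is therefore necessary for any convergence at all.

## 4 Conclusions

The EST metric on finite discrete measures completes to the sortable measures, and no extension compatible with Wasserstein convergence goes further. On $N$-point clouds, the worst-case loss against $W_1$ is exactly $1+\frac2\pi(N-1)$ in every dimension $d\ge2$. On thin sets, the modulus of continuity and the sample complexity are determined by the covering exponent.

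We have not found the exact constant in Theorem 2.6(ii). It lies between $1+\frac2\pi(N-1)$ and $3+\frac4\pi(N-1)$.

## Appendix A. Proof of Theorem 2.4: the completion of the discrete measures

We use three standard facts (Villani, 2009, Theorems 6.9 and 6.18). The space $(\mathcal P_p,W_p)$ is complete. The finite discrete measures are dense in it. Convergence in $W_p$ is equivalent to weak convergence together with uniform integrability of $\|x\|^p$.

### A.1 Proof of Lemma 2.3

Given finitely many measures, draw $(\theta,t)$ from $\sigma\otimes dt$. Then draw one point from each kernel $\kappa_\mu(\theta,t)$, independently. By (1), each point has the prescribed law, and each pair has the corresponding EST plan as its law. This gives finiteness, symmetry and $W_p\le\mathcal D_p$. Minkowski's inequality gives the triangle inequality.

Two independent draws from a law agree almost surely exactly when the law is a Dirac mass. So $\mathcal D_p(\mu,\mu)=0$ if and only if $\kappa_\mu$ is a.e. Dirac. Equivalently, for a.e. $\theta$, the measure $\mu^{\theta,c}$ is Dirac for $\theta_\#\mu$-a.e. $c$.

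If this holds, the Borel set $\{x:\mu^{\theta,\theta\cdot x}=\delta_x\}$ has full measure and the projection is injective on it. Conversely, suppose the projection is injective on a Borel set $B$ of full measure. Then almost every $\mu^{\theta,c}$ is concentrated on $B\cap\{\theta\cdot x=c\}$, which has at most one point. ∎

### A.2 Equivalence with Wasserstein convergence

We prove (ii), adapting the compactness argument of Liu et al. (2025). One direction follows from $W_p\le\mathcal D_p$.

Suppose $W_p(\mu,\nu_k)\to0$. Fix $\theta$ such that (1) holds for $\mu$ and all $\nu_k$, and such that the projection is injective on a Borel set $B$ with $\mu(B)=1$. Almost every $\theta$ qualifies.

The plans $\gamma_k=\gamma_\theta^{\mu,\nu_k}$ are tight. Any subsequential weak limit $\gamma$ lies in $\Gamma(\mu,\mu)$ and satisfies
$$\int|\theta\cdot(x-y)|^p\,d\gamma\le\limsup_kW_p(\theta_\#\mu,\theta_\#\nu_k)^p\le\lim_kW_p(\mu,\nu_k)^p=0 .$$
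Since $\gamma(B\times B)=1$, the plan $\gamma$ is concentrated on the diagonal. Hence $\gamma_k$ converges weakly to the identity coupling.

The function $\|x-y\|^p$ is uniformly integrable with respect to $(\gamma_k)$, so $\mathcal D_p(\mu,\nu_k;\theta)^p\to0$. These quantities are bounded by $2^{p-1}\sup_k\int\|x\|^p\,d(\mu+\nu_k)<\infty$. Dominated convergence in $\theta$ gives $\mathcal D_p(\mu,\nu_k)\to0$. ∎

### A.3 Completeness

We prove (i) and (iii). Lemma 2.3 gives the metric property and maximality, and (ii) gives density.

Let $(\mu_k)$ be Cauchy in $(\mathcal S_p,\mathcal D_p)$. Then $\mu_k\to\mu$ in $W_p$ for some $\mu\in\mathcal P_p$. By (ii), it suffices to show that $\mu$ is sortable.

By (2), $Q_{\mu_k}$ converges in $L^p(\sigma\otimes dt)$ to a Borel function $Q$. Along a subsequence, $Q_{\mu_k}(\theta,\cdot)\to Q(\theta,\cdot)$ in $L^p(0,1)$ for a.e. $\theta$. Also $\|q_{\mu_k}(\theta,\cdot)-q_\mu(\theta,\cdot)\|_{L^p}\le W_p(\mu_k,\mu)\to0$. Passing to the limit in (1), we find that for a.e. $\theta$,
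$$Q(\theta,\cdot)\text{ has law }\mu,\qquad\theta\cdot Q(\theta,t)=q_\mu(\theta,t)\ \text{ for a.e. }t.\tag{6}$$
Admissibility and Fubini's theorem show that, for a.e. $\theta$,
$$(\mu\otimes\mu)\{(x,y):x\ne y,\ \theta\cdot x=\theta\cdot y\}=0.\tag{7}$$

Fix $\theta$ satisfying (6) and (7). Write $q=q_\mu(\theta,\cdot)$, and let $F$ be the distribution function of $\theta_\#\mu$. We define a Borel map $h:\mathbb R\to\mathbb R^d$ in two cases.

- If $c$ is one of the countably many atoms of $\theta_\#\mu$, then by (7) the restriction of $\mu$ to $\{\theta\cdot x=c\}$ is concentrated at one point. Call it $h(c)$. By (6), $Q(\theta,t)=h(c)$ for a.e. $t$ with $q(t)=c$.
- For all other $c$, put $h(c)=Q(\theta,F(c))$, with $Q(\theta,0)=Q(\theta,1)=0$. One always has $F(q(t))\ge t$. If the inequality is strict, then $q$ is constant on $[t,F(q(t)))$, so $q(t)$ is an atom. Hence $h(q(t))=Q(\theta,t)$ whenever $q(t)$ is not an atom.

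Thus $Q(\theta,t)=h(q(t))$ for a.e. $t$. By (6), the Borel set $\{x:x=h(\theta\cdot x)\}$ has full $\mu$-measure, and the projection is injective on it. So $\mu\in\mathcal S_p$, which proves (i).

By (i) and (ii), $\mathcal S_p$ is completely metrizable in the $W_p$-topology. A completely metrizable subspace of a metrizable space is a $G_\delta$ (Kechris, 1995, Theorem 3.11). It is dense because it contains the finite discrete measures. This proves (iii). ∎

### A.4 Extensions to all measures

We prove (iv). The idea of sampling all conditional laws with the same auxiliary variable is the one behind the Knothe–Rosenblatt distance (Beiglböck et al., 2023).

Fix a Borel isomorphism $\phi:\mathbb R^d\to\mathbb R$. For $v\in(0,1)$, let $\tilde Q_\mu(\theta,t,v)$ be the image under $\phi^{-1}$ of the $v$-quantile of $\phi_\#\kappa_\mu(\theta,t)$. This is a Borel function, and for uniform $v$ it has law $\kappa_\mu(\theta,t)$.

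Replace $\kappa_\mu\otimes\kappa_\nu$ by the law of $(\tilde Q_\mu,\tilde Q_\nu)$ for uniform $v$. The resulting cost is $\|\tilde Q_\mu-\tilde Q_\nu\|_{L^p(\sigma\otimes dt\otimes dv)}$. It is a metric on $\mathcal P_p$, because $\tilde Q_\mu$ has law $\mu$ and so determines $\mu$. If one of the two kernels is Dirac, their only coupling is the product, so the plan is unchanged.

Finally, suppose a metric agrees with $\mathcal D_p$ on finite discrete measures and has property (ii) at $\mu$. Take finite discrete $\nu_k\to\mu$ in $W_p$. They converge in that metric, so they are Cauchy for $\mathcal D_p$. By (i) they have a $\mathcal D_p$-limit in $\mathcal S_p$, and this limit equals $\mu$ because $W_p\le\mathcal D_p$. ∎

## Appendix B. Proof of Theorem 2.6: the upper bounds

### B.1 Two auxiliary results

Let $x,a,b\in\mathbb R^d$. Suppose that $\theta\cdot a\ne\theta\cdot b$ and that $\theta\cdot x$ lies in the closed interval between them. Let $z$ be the point of the segment $[a,b]$ with $\theta\cdot z=\theta\cdot x$, and set $\Delta_\theta(x;a,b)=\|x-z\|$. In all other cases set $\Delta_\theta(x;a,b)=0$. The next lemma is a weighted form of the classical Cauchy–Crofton computation.

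**Lemma B.1.** $\displaystyle\int\Delta_\theta(x;a,b)\,d\mathcal U(\theta)\le\|b-a\|/\pi$.

*Proof.* If $x,a,b$ are collinear, then $\Delta_\theta=0$. Otherwise, for a.e. $\theta$, the hyperplane $x+\theta^\perp$ meets their plane in a line through $x$, whose direction is uniform modulo $\pi$. Parametrize $[a,b]$ by arc length $\ell$, and let $(r(\ell),\varphi(\ell))$ be polar coordinates centered at $x$. The angle $\varphi$ is strictly monotone and varies by less than $\pi$. The integral therefore equals
$$\frac1\pi\int_0^{\|b-a\|}r(\ell)\,|\varphi'(\ell)|\,d\ell .$$
Since $(r')^2+(r\varphi')^2=1$, the integrand is at most $1$. ∎

**Lemma B.2.** *Let $\theta\cdot x_1<\dots<\theta\cdot x_n$. Let $\alpha,\beta$ be probability measures on these points, and put $F_k=\alpha\{x_1,\dots,x_k\}$ and $G_k=\beta\{x_1,\dots,x_k\}$. Then*
$$\|Q_\alpha(\theta,\cdot)-Q_\beta(\theta,\cdot)\|_{L^1}\le\sum_{k<n}|F_k-G_k|\,\|x_{k+1}-x_k\|.$$

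*Proof.* We have $Q_\alpha(\theta,t)=x_1+\sum_{k<n}(x_{k+1}-x_k)\mathbf 1\{t>F_k\}$ for a.e. $t$, and likewise for $\beta$. Subtract and integrate. ∎

### B.2 Point clouds

We first move a single atom. Let $\alpha=w\delta_a+\eta$ and $\beta=w\delta_b+\eta$ be probability measures, where $a\ne b$ and $\eta=\sum_{j=1}^{N-1}w_j\delta_{x_j}$. Repeated points are allowed.

Fix a generic $\theta$. By symmetry, assume $\theta\cdot a<\theta\cdot b$. Relabel so that $x_1,\dots,x_m$ are the points projecting into $[\theta\cdot a,\theta\cdot b]$, in nondecreasing order. Let $z_1,\dots,z_m\in[a,b]$ have the same projections.

In $Q_\alpha(\theta,\cdot)$, the block with value $a$ and length $w$ is followed by the blocks of $x_1,\dots,x_m$. Call it the moving block. For $j=1,\dots,m$ in turn, change its value to $z_j$ and then exchange it with the adjacent block of $x_j$. Finally, change its value to $b$. The result is $Q_\beta(\theta,\cdot)$.

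The points $a,z_1,\dots,z_m,b$ lie in order on a segment, so the changes of value have total $L^1$-size $w\|b-a\|$. The $j$-th exchange changes the function by $\pm(x_j-z_j)$ on a set of length $2\min(w,w_j)\le2w$, and nowhere else. Hence
$$\mathcal D_1(\alpha,\beta;\theta)\le w\|b-a\|+2w\sum_{j=1}^{N-1}\Delta_\theta(x_j;a,b).$$
Lemma B.1 gives
$$\mathcal D_1(\alpha,\beta)\le\Big(1+\frac2\pi(N-1)\Big)w\|b-a\|.\tag{8}$$

Now let $\sum_{i=1}^Nw_i\delta_{(a_i,b_i)}$ be a $W_1$-optimal plan between $\mu$ and $\nu$. For uniform $N$-point measures, such a plan exists by Birkhoff's theorem. Move $a_i$ to $b_i$ one index at a time. The triangle inequality and (8) prove the bound in (i). ∎

### B.3 Arbitrary weights and arbitrary targets

Let $Z$ be the support of $\mu$, with $n\le N$ points, and let $(X,Y)$ be a $W_1$-optimal coupling of $\mu$ and $\nu$. Fix $\theta$ that is generic for $Z$ and satisfies (1) for $\mu$ and $\nu$. Label $Z$ so that $\theta\cdot x_1<\dots<\theta\cdot x_n$.

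For $c\in\mathbb R$, let $T(c)$ be the point of $Z$ whose projection is nearest to $c$, choosing the smaller index in a tie. Put $X'=T(\theta\cdot Y)$, and let $\mu'$ be its law. The index of $T(c)$ is nondecreasing in $c$, so $Q_{\mu'}(\theta,t)=T(q_\nu(\theta,t))$ for a.e. $t$. By the triangle inequality and (1),
$$\mathcal D_1(\mu,\nu;\theta)=\int_0^1\!\!\int\|Q_\mu(\theta,t)-y\|\,\kappa_\nu(\theta,t)(dy)\,dt\le\|Q_\mu(\theta,\cdot)-Q_{\mu'}(\theta,\cdot)\|_{L^1}+\mathbb E\|X'-Y\|.$$

Apply Lemma B.2 to $\mu$ and $\mu'$. Here $|F_k-G_k|$ is at most the probability that exactly one of $X,X'$ lies in $\{x_1,\dots,x_k\}$. Let $\ell(X,X')$ be the length of the part of the polygonal path $x_1x_2\cdots x_n$ between $X$ and $X'$. We obtain
$$\mathcal D_1(\mu,\nu;\theta)\le\mathbb E\big[\ell(X,X')+\|X'-Y\|\big].\tag{9}$$

We claim that, pointwise,
$$\ell(X,X')+\|X'-Y\|\le3\|X-Y\|+2\sum_{x\in Z\setminus\{X\}}\Delta_\theta(x;X,2Y-X).\tag{10}$$
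This is clear if $X'=X$. Suppose $X=x_i$ and $X'=x_m$ with $m>i$; the case $m<i$ is symmetric.

By the choice of $X'$, we have $|\theta\cdot(X'-Y)|\le|\theta\cdot(X-Y)|$. It follows that $\theta\cdot X<\theta\cdot X'\le\theta\cdot(2Y-X)$. So there are points $z_i=X,z_{i+1},\dots,z_m$, lying in order on $[X,2Y-X]$, with $\theta\cdot z_j=\theta\cdot x_j$.

Compare the path $x_i,\dots,x_m,Y$ with the path $z_i,\dots,z_m,Y$. Their endpoints agree, and each interior vertex belongs to two edges. Thus
$$\ell(X,X')+\|X'-Y\|\le\|z_m-X\|+\|z_m-Y\|+2\sum_{j=i+1}^m\|x_j-z_j\|.$$
Since $\|z_m-X\|\le2\|X-Y\|$ and $\|z_m-Y\|\le\|X-Y\|$, this proves (10).

The coupling $(X,Y)$ does not depend on $\theta$. Insert (10) in (9), integrate over $\theta$, and apply Lemma B.1:
$$\mathcal D_1(\mu,\nu)\le\Big(3+\frac4\pi(n-1)\Big)\mathbb E\|X-Y\|.$$
This proves (ii). ∎

## Appendix C. Proof of Theorem 2.8: Hölder bounds and rates

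Put $\lambda=2^{-1/s}<\frac12$ and
$$\Sigma_m=2^{-m}\sum_{k=1}^m(4\lambda)^k .$$
Since $4\lambda=2^{2-1/s}$, summing the geometric series gives
$$\Sigma_m\asymp\rho_s(N)\qquad\text{when }\ 2^{m-1}\le\sqrt N<2^m,\tag{11}$$
with constants depending only on $s$.

### C.1 Upper bounds

By (3), it suffices to treat $p=1$.

*Proof of (4).* For $r\in(0,1]$, take an $r$-net of $K$ with at most $Ar^{-s}$ points. Let $\mu_r$ be the image of $\mu$ under a Borel nearest-point map onto it, so that $W_1(\mu,\mu_r)\le r$. By Theorem 2.6(ii),
$$\mathcal D_1(\mu,\nu)\le\mathcal D_1(\mu_r,\mu)+\mathcal D_1(\mu_r,\nu)\le3Ar^{-s}\big(2r+W_1(\mu,\nu)\big).$$
Take $r=W_1(\mu,\nu)\le1$ if this is positive, and let $r\to0$ otherwise. ∎

For a finite set $Z$ and generic $\theta$, let $L_\theta(Z)$ be the length of the polygonal path visiting $Z$ in projected order. Put $L(Z)=\int L_\theta(Z)\,d\mathcal U(\theta)$.

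**Lemma C.1.** *For nonempty finite $Z$, we have $L(Z\cup\{y\})\le L(Z)+2|Z|\operatorname{dist}(y,Z)$.*

*Proof.* Assume $y\notin Z$. Let $x\in Z$ be nearest to $y$, and put $r=\|x-y\|$. In the projected order of $Z\cup\{y\}$, let $x'$ be the neighbor of $y$ on the side of $x$. By the triangle inequality, inserting $y$ lengthens the path by at most $2\|y-x'\|$. Since $\theta\cdot x'$ lies between $\theta\cdot x$ and $\theta\cdot y$,
$$\|y-x'\|\le r+\sum_{z\in Z\setminus\{x\}}\Delta_\theta(z;x,y).$$
By Lemma B.1, the mean increase is at most $2r(1+(|Z|-1)/\pi)\le2r|Z|$. ∎

*Proof of (5).* We use nets at geometric scales, as in Dudley (1969). Choose $m$ as in (11). Let $Z_0$ consist of one point of $K$. For $k\ge1$, let $Z_k\subset K$ be a $\lambda^k$-net with at most $A2^k$ points. The sets $V_k=Z_0\cup\dots\cup Z_k$ have at most $2A2^k$ points.

Each point of $Z_k$ is within $\lambda^{k-1}$ of $V_{k-1}$. Inserting the points one at a time and using Lemma C.1,
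$$L(V_m)\le\sum_{k=1}^m(A2^k)\cdot2\,(2A2^k)\,\lambda^{k-1}=\frac{4A^2}{\lambda}\,2^m\,\Sigma_m .$$

Let $T:K\to V_m$ be a Borel nearest-point map. By Theorem 2.6(ii), both $\mathcal D_1(\mu,T_\#\mu)$ and $\mathcal D_1(\hat\mu_N,T_\#\hat\mu_N)$ are at most
$$3|V_m|\lambda^m\le6A(2\lambda)^m\le6A\,\Sigma_m .$$

For fixed generic $\theta$, apply Lemma B.2 to $T_\#\mu$ and $T_\#\hat\mu_N$. Each $NG_k$ is binomial with mean $NF_k$, so $\mathbb E|F_k-G_k|\le1/(2\sqrt N)\le2^{-m}$. Integrating over $\theta$ gives $\mathbb E\,\mathcal D_1(T_\#\mu,T_\#\hat\mu_N)\le2^{-m}L(V_m)$. Altogether,
$$\mathbb E\,\mathcal D_1(\mu,\hat\mu_N)\le(12A+4A^2/\lambda)\,\Sigma_m,$$
and (11) finishes the proof. ∎

### C.2 Lower bounds

Let $E\subset[0,1]$ be the Cantor set generated by $c\mapsto\lambda c$ and $c\mapsto\lambda c+1-\lambda$. Its $2^k$ closed intervals of generation $k\ge1$ have length $\lambda^k$, and their mutual distances are at least $g_k=(1-2\lambda)\lambda^{k-1}$. Let $E_m$ be the set of left endpoints of generation $m$. Define
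$$K^*=(E\times\{0,1\})\cup\{(-3,0),(4,0)\}\subset\mathbb R^2\subset\mathbb R^d .$$

This set has diameter $7$. For $r\in(0,1]$ with $\lambda^k\le r<\lambda^{k-1}$, it is covered by $2^{k+1}+2\le6r^{-s}$ balls of radius $r$ centered in it. So $K=K^*/7$ is $(6,s)$-thin. Both $\mathcal D_p$ and $W_p$ scale linearly under dilations, so we may work on $K^*$.

Replacing $\theta$ by $-\theta$ does not change a sorted matching. We may therefore sort points $(c,e)$ by the value $c+ue$, where $u=\theta_2/\theta_1$. The variable $u$ is standard Cauchy, so its density on $[-2,2]$ is at least $1/(5\pi)$. We discard the finitely many values of $u$ that produce ties.

*Proof of (a).* Let $\mu$ be uniform on $E_m\times\{0,1\}$. Obtain $\nu$ by translating the upper row to the right by $\lambda^m$. This sends left endpoints to right endpoints, so $\nu\in\mathcal P(K^*)$ and $0<W_p(\mu,\nu)\le\lambda^m$.

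Say that $(a,b)\in E_m^2$ *crosses* if $a$ lies in $J_b=[b+u,\,b+u+\lambda^m]$. The intervals $J_b$ are disjoint, and each contains at most one point of $E_m$. The measures $\mu$ and $\nu$ have equally many projected atoms to the left of $J_b$.

Hence, if $(a,b)$ crosses, sorting sends $(b,1)\mapsto(a,0)$ and $(a,0)\mapsto(b+\lambda^m,1)$. These two moves carry total mass $2^{-m}$ over distance at least $1$. Each of the $4^m$ pairs crosses for $u$ in a subinterval of $[-2,2]$ of length $\lambda^m$. Therefore
$$\mathcal D_p(\mu,\nu)^p\ge\frac{(2\lambda)^m}{5\pi}=\frac{(\lambda^m)^{1-s}}{5\pi}\ge\frac{W_p(\mu,\nu)^{1-s}}{5\pi}.$$
Taking $m$ large proves (a). ∎

*Proof of (b).* We use Le Cam's two-point method (see Tsybakov, 2009). Choose $m$ as in (11) and put $w=2^{-m-2}$. Let $\mu_0$ and $\mu_1$ both give mass $w$ to each point of $E_m\times\{0,1\}$. At $(-3,0)$ and $(4,0)$, let $\mu_0$ have masses $\frac14,\frac14$, and let $\mu_1$ have masses $\frac14+w,\frac14-w$.

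For $|u|<2$, these two points come first and last in the projected order. The sorted plan then moves mass $w$ from each point of the two rows to its predecessor. Its cost is at least $wM(u)$, where $M(u)$ is the number of consecutive pairs of points of $E_m\times\{0,1\}$ lying in different rows.

To bound $M$ from below, take $1\le k\le m$ and two intervals $I,J$ of generation $k$. Put $a=\max(I\cap E_m)$ and $b=\min(J\cap E_m)$. The set $E_m$ misses both $(a,a+g_k)$ and $(b-g_k,b)$. So $(a,0)$ and $(b,1)$ are consecutive whenever
$$g_{k+1}\le b+u-a<g_k .\tag{12}$$

For fixed $u$, distinct triples $(k,I,J)$ satisfying (12) give distinct pairs. Indeed, the gap $b+u-a$ determines $k$, and then $a$ and $b$ determine $I$ and $J$. Each triple satisfies (12) on a subinterval of $(-2,2)$ of length $(1-\lambda)g_k$. Thus
$$\mathcal D_p(\mu_0,\mu_1)^p\ge\frac{w(1-\lambda)}{5\pi}\sum_{k=1}^m4^kg_k=\frac{(1-\lambda)(1-2\lambda)}{20\pi\lambda}\,\Sigma_m .\tag{13}$$

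On the other hand, $\mathrm{KL}(\mu_1\|\mu_0)\le\chi^2(\mu_1\|\mu_0)=8w^2=\frac12\,4^{-m}$. Since $N<4^m$, Pinsker's inequality shows that $\mu_0^{\otimes N}$ and $\mu_1^{\otimes N}$ are at total variation distance at most $\frac12$. Their pointwise minimum therefore has mass at least $\frac12$.

For every sample, the triangle inequality of Lemma 2.3 gives
$$\mathcal D_p(\mu_0,\hat\nu)^p+\mathcal D_p(\mu_1,\hat\nu)^p\ge2^{1-p}\,\mathcal D_p(\mu_0,\mu_1)^p .$$
Integrating against that minimum yields
$$\max_{i=0,1}\mathbb E_{\mu_i}\mathcal D_p(\mu_i,\hat\nu)^p\ge2^{-p-1}\,\mathcal D_p(\mu_0,\mu_1)^p .$$
Together with (13) and (11), this proves (b). ∎
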